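# The Smallest Sure Screen for High-dimensional Outcomes and High-dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual screening shrinks a set of $p$ predictors and a set of $q$ outcomes while retaining every variable involved in a cross-correlation. Park, Ye and Chen proposed Graph Independence Dual Screening (GIDS) for this task and gave a sufficient sample size. We determine how many variables any method must retain. The data are Gaussian, the nonzero cross-correlations form one $p_0\times q_0$ block and have magnitude at least $\rho$, and the covariance within each data set is arbitrary and unknown. When $p_0$ and $q/q_0$ scale as powers of $p$, $\rho\to0$, and $n\rho^2$ is of order $\log p$, the minimax number of retained predictors is $p^{\xi_\star+o(1)}$ for an explicit exponent with five phases. Below this size, every method fails with probability tending to one on some distribution. Above it, a randomized procedure that is given $p_0$, $q_0$ and $\rho$ succeeds uniformly. We also show that GIDS, with single deletions, random tie-breaking and a cutoff equal to any fixed positive multiple of $\rho$, can be polynomially far from this limit. For $p=q$ and $p_0=q_0=p^{1/4}$, there is a sample size at which it must retain $p^{1-o(1)}$ predictors in the worst case, although $p^{1/4+o(1)}$ suffice.

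## 1. Introduction

Joint studies of two high-dimensional data sets, such as methylation and gene expression, produce cross-correlation matrices too large to analyze directly. Park, Ye and Chen [1] extended sure screening [2] to both sides of such a matrix. Phase 1 of their method, GIDS, sets small absolute sample correlations to zero. It then repeatedly deletes a row or column of smallest sum, in the manner of [3], until prescribed dimensions are reached. Everything downstream depends on those dimensions, so we ask how small they can be made by any method.

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$ hold $n$ jointly Gaussian observations. As in the theory of [1], the correlations $\rho_{ij}$ of $X_i$ and $Y_j$ satisfy $|\rho_{ij}|\ge\rho$ on a single biclique $I_X\times I_Y$ of size $p_0\times q_0$ and vanish elsewhere. Unlike [1], we impose no weak-dependence condition. We let $p\to\infty$ with

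$$
p_0=p^{\alpha+o(1)},\qquad q/q_0=p^{\kappa+o(1)},\qquad n\rho^2=(2r+o(1))\log p,\qquad \rho\to0, \tag{1}
$$

where $\alpha\in[0,1)$, $\kappa\ge0$ and $r>0$ are fixed.

The sure screening bound of [1, Theorem 5.1] is derived with cutoff $\rho/2$ and is informative only when $n\rho^3\gtrsim\max\{p/p_0,q/q_0\}$. It therefore says nothing at the sample sizes in (1). The following proposition shows a limitation of the algorithm itself.

**Proposition 1.** *Suppose that (1) holds with $\kappa>0$, and fix $c>0$ and*

$$
\xi<\xi_{\rm G}:=\min\{1,\ 1+\kappa-(\sqrt r-\sqrt\alpha)_+^2\}.
$$

*Run Phase 1 of GIDS with cutoff $c\rho$, one deletion per step and uniformly random tie-breaking, down to at most $p^\xi$ predictors and any number of outcomes. For some sequence of Gaussian single-biclique distributions, the probability that it retains $I_X\times I_Y$ tends to zero.*

The closest sharp results that we know concern simpler noise. Ning and Cheng [4] study sets containing the support of a sparse normal mean, for white noise and coordinatewise rules. Their threshold corresponds to the term $\xi_1$ below, which is not new in that setting. Phase diagrams for variable selection with a known sparse precision matrix are reviewed in [5]. Sharp limits for finding or detecting a submatrix [6, 7, 8] assume independent entries. Correlation screening [9, 10] describes the discoveries made by thresholding under sparse covariance. None of these gives the smallest sure screen when the relevant outcomes are unknown and the dependence is arbitrary.

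We find this size to first order in the exponent. Put

$$
w_\star=\min\{\sqrt\alpha,\sqrt r,(1-\sqrt r)_+\},\qquad \tau_\star=\sqrt r-w_\star,\qquad h=(r+\alpha-1)_+,
$$

$$
\xi_1=1-(\sqrt r-\sqrt\alpha)_+^2,\qquad \xi_2=1+\kappa-r,\qquad \xi_3=1+\kappa-h-\tau_\star^2 .
$$

Theorems 4.1 and 4.2 show that the minimax number of retained predictors is $p^{\xi_\star+o(1)}$, where

$$
\boxed{\ \xi_\star=\min\big\{1,\ \max\{\alpha,\xi_1,\xi_2,\xi_3\}\big\}.\ } \tag{2}
$$

The term $\xi_1$ is the price of keeping the weakest true predictor when the relevant outcome is known. The term $\xi_2$ counts predictors in spurious blocks that look as strong as the true one.

The term $\xi_3$ arises when both difficulties act together. Measure correlations in units of $\sqrt{2\log p/n}$. If $p^{w^2}$ true predictors fluctuate independently, the weakest lies near $\sqrt r-w$ and the strongest near $\sqrt r+w$. Once $\sqrt r+w>1$, the strongest ones rise above the noise and reveal the relevant outcome. This is the sparse branch of the detection boundary of Ingster [11] and Donoho and Jin [12], and it explains the term $(1-\sqrt r)_+$ in $w_\star$.

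The main work is to prove that no covariance is worse than these examples. That correlated noise can be exploited is familiar from Hall and Jin [13]. Here we must exploit it without sparsity or eigenvalue conditions, and we do so through a dimension-free geometric statement, Lemma 2.1. The lemma was suggested by the decomposition of scattered Hilbert spaces into asymptotically free parts due to Chevalier and Hrushovski [14]. Its proof uses energy increments, as in regularity lemmas [15]. Related decompositions of Boolean matrices with bounded factorization norm are due to Goh and Hatami [16] and to Beke, Goh, Hatami, Jaffe and Naylor (see [17]). Our signals are neither Boolean nor bounded in norm, and the proof invokes none of these results.

Section 2 constructs the procedure and Section 3 works out an example. Section 4 states the assumptions and theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

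## 2. Methods

The procedure builds a list of predictors for each outcome and then lets the outcomes vote. We write $P_V$ for the orthogonal projection onto a subspace $V$.

### 2.1 Geometry of a Single Outcome

Fix a column $y$ of $\mathbf Y$. Let $x_i$ be the columns of $\mathbf X$, and let $x_i^\perp$ be their residuals after projection on $y$. Let $\widehat\Gamma$ be the Gram matrix of the vectors $x_i^\perp/\|x_i^\perp\|$, and put

$$
\hat t_i=\frac{\sqrt{n-1}\,\langle x_i,y\rangle}{\|y\|\,\|x_i^\perp\|},\qquad \nu=\Big(\frac{\log p}{n}\Big)^{1/8}.
$$

Under (1), $\nu\to0$. Choose unit vectors $v_1,\dots,v_p\in\mathbb R^p$ with Gram matrix $(1-\nu)\widehat\Gamma+\nu I$. They form a basis. Draw independent standard normal variables $\omega_i$, and define $z\in\mathbb R^p$ by

$$
\langle v_i,z\rangle=\frac{\sqrt{1-\nu}\,\hat t_i+\sqrt\nu\,\omega_i}{(1-\nu)\rho\sqrt n}. \tag{3}
$$

In this scaling, null predictors have conditional mean zero, while true predictors typically have conditional mean of magnitude at least one (Section 6.4).

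### 2.2 Local Subspaces

In this subsection, $v_1,\dots,v_p$ are arbitrary vectors of norm at most one in a Euclidean space. Let $\phi(s)=\min\{|s|,(1-|s|)_+\}$, the distance from $s$ to $\{0\}\cup\{|s'|\ge1\}$. Define the *defect* and the *active set* of a vector $x$ by

$$
d(x)=\max_l\phi(\langle v_l,x\rangle),\qquad O(x)=\{l:|\langle v_l,x\rangle|>1/2\}.
$$

Thus $|\langle v_l,x\rangle|\ge1-d(x)$ for $l\in O(x)$, and $|\langle v_l,x\rangle|\le d(x)$ for other $l$.

The *chain at $i$ with mesh $\delta$* starts from $W_i^0=\{i\}$. Given $W_i^s$, let $V_i^s=\operatorname{span}\{v_l:l\in W_i^s\}$ and $P_i^s=P_{V_i^s}$. Choose a $\delta$-net of the ball of radius 2 in $V_i^s$ with at most $(1+4/\delta)^{|W_i^s|}$ points. Form $W_i^{s+1}$ by adding, for each net point $x$, an index attaining the maximum in $d(x)$. The size of $W_i^s$ is bounded in terms of $s$ and $\delta$ alone.

Since $\phi$ is 1-Lipschitz,

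$$
d(x)\le2\delta+\max_{l\in W_i^{s+1}}\phi(\langle v_l,x\rangle)\qquad(x\in V_i^s,\ \|x\|\le2). \tag{4}
$$

Also $\langle v_l,P_i^{s+1}x\rangle=\langle v_l,x\rangle$ for $l\in W_i^{s+1}$. Hence, for any $x$,

$$
\|P_i^sx\|\le2\ \text{ and }\ \|P_i^{s+1}x-P_i^sx\|\le\delta\quad\Longrightarrow\quad d(P_i^sx)\le d(x)+3\delta. \tag{5}
$$

The *randomized chain* also adds a uniformly drawn element of $O(x)$ for each net point with $O(x)\ne\emptyset$. It has the same properties.

**Lemma 2.1.** *For every $\eta\in(0,1/2)$ there are $\delta\in(0,\eta)$ and $K<\infty$ with the following property. Given any finite family of vectors $v_i$ of norm at most one, there are subspaces $V_i\ni v_i$, each spanned by at most $K$ members of the family, such that for every $\theta$ with $d(\theta)\le\delta$ one can find a set $B\subseteq O(\theta)$ and a set $\mathcal A\subseteq\bigcup_lV_l$ of at most $K|B|$ unit vectors satisfying:*

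*(a) There are unit vectors $u_b\in V_b$, $b\in B$, with $\langle u_b,\theta\rangle\ge1-\eta$ and $|\langle u_b,u_{b'}\rangle|\le\eta$ for $b\ne b'$.*

*(b) For every $i\in O(\theta)$, either $\|P_{V_i}\theta\|\ge2-\eta$, or some unit vector $u\in V_i$ has $\langle u,\theta\rangle\ge1-\eta$ and lies within distance $\eta$ of $\mathcal A$.*

The subspaces do not depend on $\theta$. Part (b) says that the weak true predictors are represented by at most $K|B|$ directions, which limits how far noise can push them down. Part (a) says that when $B$ is large, noise pushes several nearly independent directions up by nearly the same amount.

### 2.3 The Screening Procedure

Put $a=r^{-1/2}$ and $t_\star=a\tau_\star$. Given a tolerance $\epsilon\in(0,1/2)$, choose an integer $k$ large and then $\eta>0$ small so that

$$
k(a+\epsilon/4)^2\ge(1+k\eta)\{(k+1)a^2+1\},\qquad \eta\le\epsilon/(8a+16). \tag{6}
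$$

Take $\delta$ from Lemma 2.1, and put $\delta'=\delta/5$ and $s_0=\lceil4/\delta'^2\rceil$.

A *base* is a pair $(U,x)$, where $U$ is spanned by boundedly many $v_i$ and $x\in U$. Its list $L(U,x)$ is defined as follows. Apply Lemma 2.1 to the vectors $P_{U^\perp}v_l$, $l\notin O(x)$, obtaining subspaces $V_l\subseteq U^\perp$. If

$$
\|P_{V_{l_1}+\dots+V_{l_k}}z\|^2\ge(k+1)a^2+1\quad\text{for some }l_1,\dots,l_k\notin O(x), \tag{7}
$$

set $L(U,x)=[p]$. This event is strong evidence that the outcome is relevant. Otherwise set

$$
L(U,x)=O(x)\cup\{l\notin O(x):\|P_{V_l}z\|\ge t_\star-\epsilon\}.
$$

**Algorithm 1.** Carry out Steps 1–3 for each outcome $j$, and then Step 4.

1. Compute $v_1,\dots,v_p$ and $z$ as in Section 2.1.
2. If $h=0$, put $L=L(\{0\},0)$. If $h>0$, build the randomized chain with mesh $\delta'$ at each $i$, and define $L_i$ by the first rule that applies:
   - if $\|P_i^{s_0}z\|\ge3/2$, then $L_i=[p]$;
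   - if $|\langle v_i,z\rangle|<1-\epsilon$, then $L_i=\emptyset$;
   - otherwise, $L_i$ is the union of $L(V_i^s,x)$ over $s<s_0$ and net points $x\in V_i^s$ with $|O(x)|\le p_0\log p$.

   In this case, $L$ consists of the indices that belong to at least $p_0/2$ of the sets $L_i$.
3. Put $\widehat S_j=\{i\in L:|\langle v_i,z\rangle|\ge1-a\sqrt\alpha-\epsilon\}$.
4. Return the set $\widehat I_X$ of indices that belong to at least $q_0/2$ of the sets $\widehat S_j$.

## 3. A Worked Example

Take $p=q$ and $p_0=q_0=p^{1/4+o(1)}$, so that $\alpha=1/4$ and $\kappa=3/4$. All five phases of (2) occur.

| Range of $r$ (rounded) | Active term | Optimal exponent $\xi_\star$ | Lower bound $\xi_{\rm G}$ for GIDS |
|---|---|---|---|
| $(0,\ 0.828]$ | $1$ | $1$ | $1$ |
| $[0.828,\ 0.871]$ | $\xi_3$ | $\frac52-r-(2\sqrt r-1)^2$ | $1$ |
| $[0.871,\ 1]$ | $\xi_2$ | $\frac74-r$ | $1$ |
| $[1,\ 1.866]$ | $\xi_1$ | $1-(\sqrt r-\frac12)^2$ | $1$ |
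| $[1.866,\ \infty)$ | $\alpha$ | $\frac14$ | $\frac74-(\sqrt r-\frac12)^2$ |

The last transition is at $r=1+\sqrt3/2$. There the optimal screen already has the same exponent as the true support. At the same point, GIDS as specified in Proposition 1 cannot guarantee any polynomial reduction.

## 4. Theoretical Properties

### 4.1 Assumptions

**Assumption 1** (Gaussian single biclique). The rows of $(\mathbf X,\mathbf Y)$ are independent copies of a centered Gaussian vector with positive variances. There are sets $I_X$ and $I_Y$ of sizes $p_0,q_0\ge1$ such that $\rho\le|\rho_{ij}|<1$ on $I_X\times I_Y$ and $\rho_{ij}=0$ elsewhere.

We write $\mathcal P$ for the class of all such distributions. The signs of the correlations are unrestricted, as are the covariances within $X$ and within $Y$.

**Assumption 2** (Scaling). Relation (1) holds with $\alpha\in[0,1)$, $\kappa\ge0$ and $r>0$.

Procedures may be randomized. They may use $p_0$, $q_0$, $\rho$ and the exponents in (1).

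### 4.2 Theoretical Results

The first result applies to every screening method, however many outcomes it retains.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $\xi<\xi_\star$,*

$$
\sup_{\widehat I_X:\ |\widehat I_X|\le p^\xi}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb P(I_X\subseteq\widehat I_X)\longrightarrow0 .
$$

The second shows that this bound cannot be raised.

**Theorem 4.2.** *Under Assumptions 1 and 2, for every $\xi>\xi_\star$, Algorithm 1 with a sufficiently small fixed $\epsilon$ satisfies*

$$
\inf_{\mathbb P\in\mathcal P}\ \mathbb P\big(I_X\subseteq\widehat I_X,\ |\widehat I_X|\le p^\xi\big)\longrightarrow1 .
$$

Applying both theorems to each data set settles the dual problem.

**Corollary 4.3.** *Suppose also that Assumption 2 holds with $\mathbf X$ and $\mathbf Y$ exchanged, and let $\xi_\star'$ be the corresponding exponent. Uniformly sure dual screening to dimensions $(p^\xi,q^{\xi'})$ is possible if $\xi>\xi_\star$ and $\xi'>\xi'_\star$. It is impossible if $\xi<\xi_\star$ or $\xi'<\xi'_\star$.*

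## 5. Discussion

Formula (2) gives the Phase 1 dimensions that can be guaranteed in the Gaussian single-biclique model. The comparison with GIDS is simplest for $r\ge1$. Apart from the trivial limits $\alpha$ and $1$, the optimal exponent is then $\max\{\xi_1,\xi_2\}$, while GIDS needs at least $\xi_1+\kappa$. A single cutoff must be low enough for the weakest true predictor, and it is applied to every irrelevant outcome as well. Algorithm 1 lowers its cutoff only for outcomes that show evidence of relevance.

Proposition 1 does not contradict the theorems of [1], which concern larger samples under a weak-dependence condition. It also does not cover their data-driven choice of cutoff. Our lower bounds use strongly dependent variables, so smaller screens may be possible on restricted covariance classes. Algorithm 1 has very large constants and is meant to establish sharpness rather than to be used in practice. We do not treat fixed $\rho$, several bicliques, or adaptation to unknown $p_0$, $q_0$ and $\rho$.

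## 6. Supplementary Materials

We write "w.h.p." for "with probability tending to one". Symbols introduced in a subsection are local to it.

### 6.1 Proof of Proposition 1

We may assume $\xi\ge\alpha$, since otherwise $p^\xi<p_0$ for large $p$. Put $t=c\sqrt r$ and $\beta=\rho/\sqrt{1-\rho^2}$.

Let $R$ be the Pearson correlation of a pair of variables, and let $y$ be the centered sample of the outcome, taken to have unit population variance. Given $y$, the statistic $\sqrt{n-2}\,R/\sqrt{1-R^2}$ has a $t_{n-2}$ distribution. Its noncentrality is $0$ for a null pair and $\beta\|y\|$ for a pair with correlation $\rho$. Since $\log p=o(n)$, a null entry survives the cutoff with probability $\pi=p^{-t^2+o(1)}$. When $\|y\|^2=(1+o(1))n$, a true entry is set to zero with conditional probability $p^{-(\sqrt r-t)_+^2+o(1)}$, and this probability tends to one if $t>\sqrt r$.

**Case 1: $t>\sqrt r-\sqrt\alpha$.** Let the true outcomes be copies of one standard normal variable, and the null outcomes copies of an independent one. Each true predictor is $\beta$ times the true outcome plus its own standard normal noise. The null predictors are independent noise.

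By the estimates above, w.h.p. the thresholded matrix has $(1-o(1))p$ zero rows, and at least one of them is a true row. The algorithm treats all zero rows symmetrically. Hence it retains that row with conditional probability at most $(1+o(1))p^{\xi-1}\to0$.

**Case 2: $t\le\sqrt r-\sqrt\alpha$.** Here $\alpha\le\xi<\min\{1,1+\kappa-t^2\}$. For small $\epsilon>0$, the numbers

$$
a_1=\min\{1-\alpha,t^2\}-\epsilon,\qquad a_2=\min\{\kappa,t^2\}-\epsilon
$$

are positive and satisfy $a_1+a_2>t^2$ and $1+a_2-t^2>\xi$.

Let the true predictors be copies of one variable and the true outcomes copies of another, with correlation $\rho$. Divide the null predictors into $M=\lfloor p^{a_1}\rfloor$ nearly equal groups, and the null outcomes into $Q=\lfloor p^{a_2}\rfloor$ nearly equal groups. Each null group consists of copies of its own independent variable.

Since $M\pi\to0$ and $Q\pi\to0$, w.h.p. no true row or column has a surviving entry outside the true block. Thus, w.h.p., true row sums are at most $2\rho q_0$ and true column sums are at most $2\rho p_0$.

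The $MQ$ survival events between null groups are pairwise independent by rotation invariance, and $MQ\pi\to\infty$. So w.h.p. $(1+o(1))MQ\pi$ of them occur. The expected number of pairs of surviving entries that share a row group is at most $MQ^2\pi^2=o(MQ\pi)$. Call a null row or column a *decoy* if it has a surviving entry. It follows that w.h.p. there are $p^{1+a_2-t^2+o(1)}>p^\xi$ decoy rows, so some decoy must be deleted.

Just before the first deletion of a decoy, every decoy row has sum at least $c\rho q_0p^{\epsilon/2}$, and every decoy column has sum at least $c\rho p_0p^{\epsilon/2}$. These exceed the corresponding true sums. The deleted decoy has the smallest sum on its side, so all true variables on that side have already been deleted. ∎

### 6.2 Proof of Lemma 2.1

Set

$$
\beta=\eta/4,\quad T=\lceil4/\beta^2\rceil,\quad \gamma_t=4^{-t}\beta,\quad \delta=\gamma_T/4,\quad m=\lceil4/\delta^2\rceil,\quad \bar s=(T+1)m,
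$$

and use the nonrandom chains with mesh $\delta$. Let $\sigma_k(x)$ be the sign of $\langle v_k,x\rangle$ if $k\in O(x)$, and zero otherwise.

For $s\le\bar s$, $0\le t\le T$ and a pattern $\sigma\in\{0,\pm1\}^{W_l^s}$, define

$$
C(l,s,t,\sigma)=\{x:\ \phi(\langle v_k,x\rangle)\le\gamma_t\text{ and }\sigma_k(x)=\sigma_k\text{ for all }k\in W_l^s\}.
$$

This is an intersection of closed slabs and half-spaces. If it is nonempty, its point $c$ of minimum norm lies in $V_l^s$, and every $x$ in the set satisfies

$$
\langle c,x\rangle\ge\|c\|^2,\qquad \|x-c\|^2\le\|x\|^2-\|c\|^2. \tag{8}
$$

Call such a point $c$ an *atom at $l$* if $\|c\|\le2$. The number of atoms at $l$ is bounded by some $K_0=K_0(\eta)$. The subspaces of the lemma are

$$
V_i=V_i^{\bar s+m(K_0+1)}.
$$

**Claim.** *Suppose that $d(z)\le4\delta$, $l\in O(z)$ and $\|P_l^{\bar s}z\|\le2$. Then there are an atom $c$ at $l$ and a scale $t\in\{1,\dots,T\}$ such that:*

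*(i) $d(c)\le2\gamma_t$, $l\in O(c)$ and $\langle c,z\rangle\ge\|c\|^2$. In particular, $\|c\|\ge1-\beta$.*

*(ii) If $\phi(\langle v_k,x\rangle)\le4\gamma_t$ and $\sigma_k(x)=\sigma_k(c)$ for all $k\in W_l^{\bar s}$, then $\|x\|^2\ge\|c\|^2-\beta^2$.*

*Proof of the claim.* The sets $C(l,s,t,\sigma(z))$ decrease in both $s$ and $t$, and they contain $z$ and $P_l^{\bar s}z$. Their minimum-norm points $c_{s,t}$ are therefore atoms, with norms nondecreasing in both indices.

For each $t$, the pigeonhole principle gives $s(t)\in[tm,(t+1)m)$ with

$$
\|c_{s(t)+1,t}\|^2-\|c_{s(t),t}\|^2\le\delta^2 .
$$

Put $c_t=c_{s(t),t}$. By (8), it lies within $\delta$ of $c_{s(t)+1,t}$. Hence (4) gives $d(c_t)\le3\delta+\gamma_t\le2\gamma_t$.

The numbers $\|c_t\|^2$ are nondecreasing and at most 4. Choose $t\ge1$ with $\|c_t\|^2-\|c_{t-1}\|^2\le\beta^2$, and take $c=c_t$. Then (i) follows from (8) and the fact that $\sigma(c)=\sigma(z)$ on $W_l^{s(t)}$. Since $4\gamma_t=\gamma_{t-1}$, any $x$ as in (ii) belongs to $C(l,s(t-1),t-1,\sigma(z))$. Hence $\|x\|\ge\|c_{t-1}\|$, which proves (ii). ∎

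**Construction of $B$ and $\mathcal A$.** Let $d(\theta)\le\delta$, and put

$$
S'=\{i\in O(\theta):\|P_{V_i}\theta\|<2-\eta\}.
$$

For $i\in S'$, apply the claim with $z=\theta$ and $l=i$. This gives an atom $y_i$ and a scale $t(i)$.

For each $t$, run through the indices of scale $t$ in increasing order. Add $i$ to an initially empty set $B_t$ whenever $O(y_i)$ is disjoint from $W_b^{\bar s}$ for every $b$ already in $B_t$. Let $B$ be a largest set $B_t$. Let $\mathcal A$ consist of the normalized nonzero atoms at the indices in

$$
W=\bigcup_t\bigcup_{b\in B_t}W_b^{\bar s}.
$$

Then $|\mathcal A|\le K|B|$ for some $K=K(\eta)$, which we enlarge to bound the number of vectors spanning each $V_i$. Moreover, $O(y_i)$ meets $W$ for every $i\in S'$: a rejected index has this property by construction, and an accepted index belongs to both sets.

**Proof of (a).** Put $u_b=y_b/\|y_b\|$. By (i), $\langle u_b,\theta\rangle\ge\|y_b\|\ge1-\beta$.

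Let $b<b'$ belong to $B=B_t$. Then $|\langle v_k,y_{b'}\rangle|\le2\gamma_t$ for $k\in W_b^{\bar s}$. So (ii), for the atom $y_b$, applies to $x=y_b\pm\beta y_{b'}$ and gives

$$
\pm2\beta\langle y_b,y_{b'}\rangle+4\beta^2\ge-\beta^2 .
$$

Therefore $|\langle u_b,u_{b'}\rangle|\le\frac52\beta/(1-\beta)^2\le\eta$.

**Proof of (b).** Let $i\in S'$, and choose $l\in O(y_i)\cap W$. Consider the at most $K_0+1$ vectors consisting of $\theta$ and the atoms at $l$. Their projections onto $V_i$ have norm at most 2. Hence the squared increments of their projections along the chain at $i$, up to $V_i$, sum to at most $4(K_0+1)$.

Consequently, there is $s\in[\bar s,\bar s+m(K_0+1))$ such that $\|P_i^{s+1}z-P_i^sz\|\le\delta$ for each of these vectors $z$. Put $P=P_i^s$ and $x=P\theta$. Then $\|x\|<2-4\beta$, and $d(x)\le4\delta$ by (5).

We first show that $l\in O(x)$. Since $y_i\in V_i^s$, we have $\langle y_i,x\rangle=\langle y_i,\theta\rangle\ge\|y_i\|^2$. This gives

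$$
\|y_i-x/2\|\le\|x\|/2<1-2\beta .
$$

As $|\langle v_l,y_i\rangle|\ge1-\beta$, it follows that $|\langle v_l,x\rangle|>2\beta>d(x)$. Thus $l\in O(x)$.

Apply the claim to $x$ and $l$, obtaining an atom $c$ and a scale $t$. Since $\langle c,x\rangle\ge\|c\|^2$ and $x/2\in V_i^s$,

$$
\|c-Pc\|\le\|c-x/2\|\le\|x\|/2<1-2\beta .
$$

By (5), $d(Pc)\le2\gamma_t+3\delta\le3\gamma_t$. In particular, both $c$ and $Pc$ have defect at most $\beta$. Two such vectors with different sign patterns are at distance at least $1-2\beta$, so $\sigma(Pc)=\sigma(c)$. Property (ii) now yields

$$
\|c-Pc\|^2=\|c\|^2-\|Pc\|^2\le\beta^2 .
$$

The unit vector $u=Pc/\|Pc\|\in V_i$ is therefore within $2\beta/(1-\beta)\le\eta$ of $c/\|c\|\in\mathcal A$. Finally,

$$
\langle u,\theta\rangle=\frac{\langle c,x\rangle}{\|Pc\|}\ge\|c\|\ge1-\eta .\qquad ∎
$$

### 6.3 Proof of Theorem 4.1

The case $\xi<\alpha$ is trivial. It remains to treat $\xi<\min\{1,\xi_k\}$ for $k=1,2,3$. In each case we show that the success probability under a prior on $\mathcal P$ tends to zero, uniformly over procedures. Below, $\epsilon>0$ is small and fixed, and $O(\epsilon)$ in an exponent absorbs terms that are $o(1)$.

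**The prior.** Let $Q=\lfloor q/q_0\rfloor$, $M=\lfloor p/(2p_0)\rfloor$ and $N=\lfloor p/2\rfloor$, and fix $0\le m\le p_0/2$. The outcomes form $Q$ groups of $q_0$ identical variables, with samples $y_1,\dots,y_Q$. The predictors consist of $M$ groups of $p_0-m$ identical variables, together with $N$ further variables called *singles*. We write $x_g$ for the sample of a group and $x_i$ for that of a single. Any leftover variables are independent noise.

Under the reference law $\mathbb P_0$, all these vectors are independent $N(0,I_n)$. Under $\mathbb P$, choose independently and uniformly an outcome group $J$, a predictor group $G$, and a set $A$ of $m$ singles. Add $\beta y_J$ to $x_G$ and to each $x_i$ with $i\in A$, where $\beta=\rho/\sqrt{1-\rho^2}$. Given $(J,G,A)$, the law belongs to $\mathcal P$.

Exact copies are only a convenience. Adding independent noise of variance $o(1)$ to every variable, and multiplying $\beta$ by a suitable $1+o(1)$, gives nonsingular examples. The added noise cannot help a procedure.

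For a single or a group $i$, put

$$
Z_{ij}=\frac{\langle x_i,y_j\rangle}{\|y_j\|\sqrt{2\log p}},\qquad \mu_j=\frac{\beta\|y_j\|}{\sqrt{2\log p}},\qquad \Lambda_{ij}=p^{2\mu_jZ_{ij}-\mu_j^2}.
$$

Then $\Lambda_{ij}$ is the likelihood ratio for adding $\beta y_j$ to $x_i$. Given $(J,G,A)$ and the outcomes, the variables $Z_{iJ}$ are independent Gaussians of variance $1/(2\log p)$. Their mean is $\mu_J$ for planted indices and zero otherwise.

Let $\mathcal G$ be the event that every $\|y_j\|^2/n$ is within $\nu^2$ of one, and that the matrix $(\langle x_i,x_{i'}\rangle/n)$ over groups and singles is entrywise within $\nu^2$ of the identity. Bernstein's inequality gives $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, $\mu_j=\sqrt r+o(1)$ uniformly in $j$.

**A counting bound.** Work under $\mathbb P_0$ and condition on predictor samples satisfying their part of $\mathcal G$. For fixed $s,s'\ge0$ and $i\ne g$, a Gaussian tail bound for $\langle sx_i+s'x_g,y_j\rangle$ shows that

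$$
sZ_{ij}+s'Z_{gj}\ge s^2+s'^2,\qquad \|y_j\|^2\ge(1-\nu^2)n \tag{9}
$$

has conditional probability at most $p^{-s^2-s'^2+o(1)}$.

Suppose that events $E_{ij}\subseteq\mathcal G$ are contained in events that depend only on the predictors and $y_j$ and have conditional probability at most $\pi$. The larger events are conditionally independent over $j$. The inequality $\mathbb E\max_iD_i\le\log\sum_i\mathbb Ee^{D_i}$, applied to their counts, gives

$$
\mathbb E_0\max_i\sum_j\mathbf 1_{E_{ij}}\le\log p+2Q\pi . \tag{10}
$$

**The bound $\xi_2$.** Take $m=0$ and $E_{gj}=\mathcal G\cap\{|Z_{gj}-\sqrt r|\le\epsilon\}$. Then $E_{GJ}$ holds w.h.p. On $E_{gj}$ we have $\Lambda_{gj}\le p^{r+O(\epsilon)}$, and (10) applies with $\pi=p^{-r+O(\epsilon)}$. At most $p^\xi/p_0$ groups fit in $\widehat I_X$. A change of measure gives

$$
\begin{aligned}
\mathbb P(I_X\subseteq\widehat I_X)&\le o(1)+\frac{p^{r+O(\epsilon)}}{MQ}\cdot\frac{p^\xi}{p_0}\,(\log p+2Q\pi)\\
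&\le o(1)+p^{O(\epsilon)}\big(p^{\xi-\xi_2}+p^{\xi-1}\big).
\end{aligned}
$$

This tends to zero for small $\epsilon$.

**The bound $\xi_1$.** If $\alpha=0$, then $\xi_1\le\xi_2$, so assume $\alpha>0$. Choose $0<w<\min\{\sqrt\alpha,\sqrt r\}$ such that $\tau=\sqrt r-w$ satisfies $\xi<1-\tau^2$. Take $m=\lfloor p^{w^2}\rfloor$. Then $\min_{i\in A}Z_{iJ}\to\tau$ in probability. Since $w^2+2\sqrt r\,\tau-r=\tau^2$,

$$
m\Lambda_{ij}\le p^{\tau^2+O(\epsilon)}\quad\text{on }\mathcal G\cap\{Z_{ij}\le\tau+\epsilon\}. \tag{11}
$$

Mark a uniform element $i_1$ of $A$. Let $\mathbb P'$ be the law in which this element receives no signal. Under $\mathbb P'$, given the data and $A\setminus\{i_1\}$, the marked element is uniform over $N-m+1$ singles. Hence

$$
\begin{aligned}
\mathbb P(A\subseteq\widehat I_X)&\le o(1)+m\,\mathbb P(i_1\in\widehat I_X,\ Z_{i_1J}\le\tau+\epsilon,\ \mathcal G)\\
&\le o(1)+p^{\tau^2+O(\epsilon)}\,\mathbb P'(i_1\in\widehat I_X)\\
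&\le o(1)+p^{\tau^2+\xi-1+O(\epsilon)}\longrightarrow0 .
\end{aligned}
$$

**The bound $\xi_3$.** If $w_\star=0$, then $\xi_3\le\xi_2$, so assume $w_\star>0$. Choose $0<w<w_\star$ such that $\tau=\sqrt r-w$ satisfies $\xi<1+\kappa-h-\tau^2$. Again take $m=\lfloor p^{w^2}\rfloor$, so that (11) holds.

Conditionally on $J=j$ and $i\in A$, the density of the data with respect to $\mathbb P_0$ is $\Lambda_{ij}H_jD_{ij}$, where

$$
H_j=\frac1M\sum_g\Lambda_{gj},\qquad D_{ij}=\mathbb E_{A'}\prod_{l\in A'}\Lambda_{lj},
$$

and $A'$ is a uniform set of $m-1$ singles other than $i$.

Under $\mathbb P$, w.h.p. $H_J\le p^{h+\epsilon}$. Indeed, its planted term is $p^{r+\alpha-1+o_P(1)}$, and the other terms have total mean at most one.

Next let $i_*$ minimize $Z_{iJ}$ over $A$. Condition on $J$, $A$, the outcomes and the planted singles. These determine $i_*$, while the ratios $\Lambda_{lJ}$ of the other singles remain independent with mean one. Any fixed set $F$ lies in $A'$ with probability at most $(m/N)^{|F|}$. Therefore the conditional mean of $D_{i_*J}$ is

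$$
\mathbb E_{A'}\prod_{l\in A'\cap A}\Lambda_{lJ}\le\sum_{F\subseteq A}\prod_{l\in F}\frac mN\Lambda_{lJ}\le\exp\Big(\frac mN\sum_{l\in A}\Lambda_{lJ}\Big). \tag{12}
$$

To bound the exponent, put $s=w/\sqrt r\in(0,1)$. Given $J$, $A$ and the outcomes, a planted ratio has $s$th moment $p^{\mu_J^2(s+s^2)}$. When $\mu_J=\sqrt r+o(1)$, subadditivity of $x\mapsto x^s$ bounds the conditional $s$th moment of $(m/N)\sum_{l\in A}\Lambda_{lJ}$ by

$$
p^{s(w^2-1)+w^2+r(s+s^2)+o(1)}=p^{s\{(\sqrt r+w)^2-1\}+o(1)}.
$$

This tends to zero because $w<1-\sqrt r$. By (12) and Markov's inequality, w.h.p. $D_{i_*J}\le\log p$.

For a single $i$, define

$$
E_{ij}=\mathcal G\cap\Big\{|Z_{ij}-\tau|\le\epsilon,\ \max_gZ_{gj}\ge\sqrt r-\epsilon,\ H_j\le p^{h+\epsilon},\ D_{ij}\le\log p\Big\}.
$$

We have shown that $E_{i_*J}$ holds w.h.p. Apply (9) with first parameter $\tau-\epsilon$, once with $s'=0$ and once with $s'=\sqrt r-\epsilon$ and a union bound over $g$. This shows that (10) holds with

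$$
\pi=p^{-\tau^2+O(\epsilon)}\min\{1,Mp^{-r}\}=p^{-\tau^2-h+O(\epsilon)}.
$$

Consequently,

$$
\begin{aligned}
\mathbb P(I_X\subseteq\widehat I_X)&\le o(1)+\frac m{NQ}\sum_{i,j}\mathbb E_0\big[\Lambda_{ij}H_jD_{ij}\mathbf 1\{i\in\widehat I_X\}\mathbf 1_{E_{ij}}\big]\\
&\le o(1)+\frac{p^{\tau^2+h+O(\epsilon)}}{NQ}\,p^\xi(\log p+2Q\pi)\\
&\le o(1)+p^{O(\epsilon)}\big(p^{\xi-(1+\kappa-h-\tau^2)}+p^{\xi-1}\big)\longrightarrow0 .\qquad ∎
\end{aligned}
$$

### 6.4 Proof of Theorem 4.2

All estimates are uniform over $\mathcal P$ and over outcomes. Call a subspace or vector *local* if it lies in the span of a bounded number of the $v_i$, where the bound may depend on $r$ and $\epsilon$ but not on $p$.

**Lemma 6.1.** *Fix an outcome $j$, and condition on $\mathcal F=\sigma(y,x_1^\perp,\dots,x_p^\perp)$. Outside an $\mathcal F$-event whose probability decays faster than every power of $p$, the vector (3) has the form $z=\theta+g$, where $\theta$ is $\mathcal F$-measurable and $g$ is centered Gaussian, and the following hold.*

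*(i) If $j\in I_Y$, then $d(\theta)=0$ and $O(\theta)=I_X$. Otherwise $\theta=0$.*

*(ii) Every local unit vector $u$ satisfies $\operatorname{Var}\langle u,g\rangle=(1+o(1))/(2r\log p)$. In particular, for a local subspace $V$ and fixed $s\ge0$,*

$$
\mathbb P(\|P_Vg\|\ge s\mid\mathcal F)\le p^{-rs^2+o(1)}. \tag{13}
$$

*Proof.* By scale invariance, assume unit variances. Write $X_i=\rho_{ij}Y_j+\sigma_iE_i$, where $\sigma_i^2=1-\rho_{ij}^2$ and $E$ is independent of $Y_j$ with correlation matrix $\Gamma$. Put $\hat\sigma_i=\|x_i^\perp\|/\sqrt{n-1}$. Then

$$
\hat t_i=(\rho_{ij}\|y\|+\sigma_iG_i)/\hat\sigma_i ,
$$

where $G\sim N(0,\Gamma)$ is independent of $\mathcal F$.

The Gram matrix of the vectors $x_i^\perp/\sigma_i$ is Wishart with $n-1$ degrees of freedom and scale $\Gamma$. Since $n\nu^4/\log p\to\infty$, Bernstein's inequality shows that, outside an event of the stated probability, the quantities $\hat\sigma_i/\sigma_i-1$, $\widehat\Gamma_{il}-\Gamma_{il}$ and $\|y\|^2/n-1$ are all $O(\nu^2)$.

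For a true pair, it follows that $|\langle v_i,\theta\rangle|\ge(1-O(\nu^2))/\sqrt{1-\nu}\ge1$. For a null pair, this inner product is zero. This proves (i).

The conditional covariance of $(\hat t_i)$ is entrywise within $O(\nu^2)$ of $\widehat\Gamma$. If $u=\sum_ic_iv_i$ is a local unit vector, then $\|c\|_2^2\le1/\nu$, and so $\|c\|_1^2=O(1/\nu)$. Thus

$$
\operatorname{Var}\langle u,g\rangle=\frac{1+O(\nu^2\|c\|_1^2)}{(1-\nu)^2n\rho^2}=\frac{1+o(1)}{2r\log p}.
$$

A chi-square tail bound in bounded dimension gives (13). ∎

From now on we condition on $\mathcal F$ outside the exceptional event. The randomized chains are conditionally independent of $g$, so we may condition on them as well.

**Lemma 6.2.** *Let $j\in I_Y$, and let $(U,x)$ be a base, chosen independently of $g$, with $\|P_U\theta-x\|+d(x)\le\delta$. Then w.h.p. $I_X\subseteq L(U,x)$.*

*Proof.* For $l\notin O(x)$ we have $|\langle v_l,P_U\theta\rangle|\le\delta$, and hence

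$$
|\langle P_{U^\perp}v_l,\theta\rangle-\langle v_l,\theta\rangle|\le\delta .
$$

Relative to the vectors $P_{U^\perp}v_l$, $l\notin O(x)$, the vector $\theta$ therefore has defect at most $\delta$ and active set $S=I_X\setminus O(x)$. All the subspaces $V_l$ are local. We must show that w.h.p. either (7) holds or $\|P_{V_l}z\|\ge t_\star-\epsilon$ for every $l\in S$.

With $w=(a-1)_+$, we have

$$
t_\star=\max\{0,\ 1-a\sqrt\alpha,\ 1-w\}.
$$

The case $t_\star=0$ is immediate. By (13) and a union bound over at most $p_0$ indices, w.h.p. every $l\in S$ satisfies $\|P_{V_l}z\|\ge1-\delta-a\sqrt\alpha-\eta$. This handles $t_\star=1-a\sqrt\alpha$.

Suppose now that $t_\star=1-w$, and take $B$ and $\mathcal A$ from Lemma 2.1.

*Case 1: $|B|\le p^{r(w+\epsilon/2)^2}$.* For each $l\in S$ satisfying the second alternative of Lemma 2.1(b), fix the corresponding $u_l\in V_l$ and a point $u_l^*\in\mathcal A$ within distance $\eta$ of it. By (13) and union bounds, w.h.p.

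$$
\max_l\|P_{V_l}g\|\le a+\eta,\qquad \max_{u\in\mathcal A}|\langle u,g\rangle|\le w+\frac\epsilon2+\eta,\qquad \max_l|\langle u_l-u_l^*,g\rangle|\le\eta(a+\eta).
$$

Under the first alternative of Lemma 2.1(b),

$$
\|P_{V_l}z\|\ge2-a-2\eta\ge t_\star-\epsilon .
$$

Under the second,

$$
\|P_{V_l}z\|\ge\langle u_l,z\rangle\ge1-w-\epsilon/2-\eta(a+3)\ge t_\star-\epsilon .
$$

*Case 2: $|B|>p^{r(w+\epsilon/2)^2}$.* Take the vectors $u_b$ of Lemma 2.1(a), and split $B$ into $k$ nearly equal parts. By Lemma 6.1(ii) and polarization, the variables $\langle u_b,g\rangle$ have pairwise correlations at most $2\eta$ for large $p$.

Slepian's inequality [18] states that the maximum of jointly Gaussian standard variables decreases stochastically when their correlations increase. Compare with variables having common correlation $2\eta$. It follows that w.h.p. each part contains an index $b$ with

$$
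\langle u_b,g\rangle\ge\sqrt{1-2\eta}\,(w+\epsilon/2)-\eta .
$$

By (6), each such index satisfies

$$
\langle u_b,z\rangle\ge1+w+\epsilon/4\ge a+\epsilon/4 .
$$

The sum $u$ of these $k$ vectors has $\|u\|^2\le k(1+k\eta)$. Hence

$$
\frac{\langle u,z\rangle^2}{\|u\|^2}\ge\frac{k(a+\epsilon/4)^2}{1+k\eta}\ge(k+1)a^2+1,
$$

and (7) holds. ∎

We now complete the proof of the theorem.

**Coverage.** Let $j\in I_Y$. If $h=0$, Lemma 6.2 applies to the base $(\{0\},0)$, so w.h.p. $I_X\subseteq L$.

Suppose that $h>0$, and fix $i\in I_X$. The chain at $i$ makes boundedly many random draws. With probability $1-O(1/\log p)$, every draw from a set $O(x)$ of size greater than $p_0\log p$ falls outside $I_X$. Condition on such a chain.

If $\|P_i^{s_0}\theta\|>2$, then w.h.p. $L_i=[p]$. Otherwise, some $s<s_0$ satisfies $\|P_i^{s+1}\theta-P_i^s\theta\|\le\delta'$. Let $x$ be a net point within $\delta'$ of $P_i^s\theta$. By (5), $d(x)\le4\delta'$, so the base $(V_i^s,x)$ satisfies the hypothesis of Lemma 6.2.

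For $l\in W_i^{s+1}$ we have $|\langle v_l,x-\theta\rangle|\le2\delta'<1/2$. The element drawn from $O(x)$ therefore belongs to $I_X$, which forces $|O(x)|\le p_0\log p$. Also, w.h.p. $|\langle v_i,z\rangle|\ge1-\epsilon$. Thus w.h.p. $L_i\supseteq L(V_i^s,x)\supseteq I_X$.

This holds uniformly in $i\in I_X$. By Markov's inequality, w.h.p. at least half of these $p_0$ lists contain $I_X$, and hence $I_X\subseteq L$.

For either value of $h$, (13) and a union bound over $I_X$ show that w.h.p. Step 3 removes no true predictor. So $I_X\subseteq\widehat S_j$ w.h.p., uniformly in $j\in I_Y$. Markov's inequality over $j\in I_Y$ then gives $I_X\subseteq\widehat I_X$ w.h.p.

**Size for a relevant outcome.** If $j\in I_Y$, then Step 3 and (13) give

$$
\mathbb E|\widehat S_j|\le p_0+p^{\xi_1+2r\epsilon+o(1)}. \tag{14}
$$

**Size for an irrelevant outcome.** If $j\notin I_Y$, then $z=g$. For any base, (13) and $ra^2=1$ bound the probability of (7) by

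$$
p^k\,p^{-(k+1)-r+o(1)}=p^{-1-r+o(1)}.
$$

If $h=0$, another application of (13) gives $\mathbb E|L|\le p^{1-\tau_\star^2+2r\epsilon+o(1)}$.

If $h>0$, each $L_i$ involves boundedly many bases $(U,x)$, all with $v_i\in U$ and $V_l\perp U$. The two inequalities $|\langle v_i,z\rangle|\ge1-\epsilon$ and $\|P_{V_l}z\|\ge t_\star-\epsilon$ together imply

$$
\|P_{U+V_l}z\|^2\ge1+t_\star^2-4\epsilon .
$$

We add the contributions of the first rule in Step 2, the event (7), the sets $O(x)$, and the remaining indices. By (13),

$$
\mathbb E|L_i|\le p^{4r\epsilon+o(1)}\big(p^{1-9r/4}+p^{-r}+p^{\alpha-r}+p^{1-r-\tau_\star^2}\big).
$$

We have $|L|\le(2/p_0)\sum_i|L_i|$, $\tau_\star^2\le r$ and $2-\alpha-r=1-h$. Combining this with the case $h=0$, we obtain in all cases

$$
\mathbb E|\widehat S_j|\le\mathbb E|L|\le p^{4r\epsilon+o(1)}\big(p^{1-r}+p^{1-h-\tau_\star^2}\big). \tag{15}
$$

**Conclusion.** The exceptional event of Lemma 6.1 does not affect (14) or (15), since every list has at most $p$ elements. Therefore

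$$
\mathbb E|\widehat I_X|\le\frac2{q_0}\sum_{j=1}^q\mathbb E|\widehat S_j|\le p^{\max\{\alpha,\xi_1,\xi_2,\xi_3\}+4r\epsilon+o(1)}.
$$

Also $|\widehat I_X|\le p$ always. Choose $\epsilon$ with $4r\epsilon<\xi-\xi_\star$. Markov's inequality then gives $|\widehat I_X|\le p^\xi$ w.h.p. ∎
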